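# How long can bankrupt control be maintained in multi-period asset–liability management?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Asset–liability management; Mean–variance formulation; Bankrupt control; Feasibility; Minimal capital; Growth-optimal portfolio

**Abstract.** The generalized mean–variance model controls bankruptcy by a Tchebycheff constraint with tolerance $\alpha$ on each intermediate surplus. We study the least initial wealth with which these constraints can be met for $N$ periods. We assume i.i.d. nondegenerate returns, unrestricted positions, a random liability not spanned by the assets, and disaster levels exponentially smaller than the root mean square of the liability. There are two explicit thresholds $\alpha_0\le\alpha_c$. Below $\alpha_0$ no wealth suffices for large $N$, between the thresholds the required wealth grows exponentially, and above $\alpha_c$ it is bounded. When the thresholds differ, it grows like $\sqrt N$ at $\alpha_c$, and we find the exact constant. Neither threshold depends on the correlation between assets and liability. For short periods and bounded shocks, $1/8$ is the largest tolerance for which maintaining the control forever guarantees that bankruptcy can be avoided with positive probability.

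## 1. Introduction

Li and Ng [1] solved the multi-period mean–variance portfolio problem, and Leippold et al. [2] extended the solution to an investor with a liability. Zhu et al. [3] protected the intermediate periods by bounding the probability of bankruptcy through the Tchebycheff inequality. Wei and Ye [4] carried this generalized model over to a regime switching market. Li and Li [5] combined the bankrupt control with an uncontrollable liability, in a market that need not contain a riskless asset.

Later work improved the solution method. Cui et al. [6] introduced a mean-field formulation, which treats expected wealth and the deviation from it as separate states. Wu et al. [7] applied it to asset–liability (AL) management with probability constraints, and Li et al. [8] added cash flows. For the problem without liability or intermediate constraints, Černý [9] gave a simple form of the efficient frontier at every horizon.

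The papers on bankrupt control fix a horizon and optimize. To our knowledge, none of them asks for which horizons there is any feasible strategy. This matters to a pension fund or an insurer, whose horizon is long. We answer the question for i.i.d. returns, under assumptions (A1)–(A3) below and for every constant tolerance except one boundary value. The critical tolerance has a closed form and involves the liability only through the second moment of its return. It cannot be found by testing each late constraint against the efficient frontier (Remark 5.2). All the tolerances used in the example of [5] lie below it.

Section 2 states the problem. Section 3 separates it into a deterministic growth problem and a hedging problem, and Section 4 treats these two. The main results are in Section 5. Section 6 compares the control with actual bankruptcy, Section 7 revisits the example of [5], and Section 8 concludes. The longer proofs are in the appendices.

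## 2. Problem formulation

There are $n+1$ assets; the model of [5] has $n=1$. Let $r_t$ be the gross return of a benchmark asset, $P_t\in\mathbb R^n$ the excess returns of the others, and $q_t$ the gross return of the liability. The vectors $R_t=(r_t,P_t',q_t)'$ are i.i.d. and square integrable. A strategy is a sequence of square integrable vectors $u_t$, measurable with respect to $\mathcal F_t=\sigma(R_0,\dots,R_{t-1})$. Wealth, liability and surplus satisfy
$$x_{t+1}=r_tx_t+P_t'u_t,\qquad l_{t+1}=q_tl_t,\qquad s_t=x_t-l_t,$$
where $l_0>0$ is fixed. For a tolerance $\alpha>0$ and disaster levels $b_t$, the bankrupt control is
$$\sqrt{\mathrm{Var}(s_t)}\le\sqrt\alpha\,(\mathrm E[s_t]-b_t).\tag{1}$$
This is the constraint of [5] together with the sign condition $\mathrm E[s_t]\ge b_t$. For $N\in\{1,2,\dots,\infty\}$, define
$$X_N(\alpha)=\inf\{x_0\ge l_0:\text{ some strategy satisfies (1) for all }1\le t\le N\},$$
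with $\inf\emptyset=\infty$. The model with horizon $T$ corresponds to $N=T-1$. Clearly $X_N(\alpha)$ is nondecreasing in $N$ and nonincreasing in $\alpha$.

Put $Q=\sqrt{\mathrm E[q^2]}$ and $\Sigma=\mathrm{Cov}(P)$. We assume throughout:

- **(A1)** $\mathrm E[RR']$ is positive definite and $\mathrm E[P]\ne0$, as in [5].
- **(A2)** $\Sigma$ is positive definite, $\mathrm{Var}(q)>0$, and the minimum variance portfolio has positive expected gross return.
- **(A3)** $b_t=O(\rho_0^t)$ for some $0<\rho_0<Q$.

Assumption (A3) covers $b_t=0$ and levels proportional to $\mathrm E[l_t]$.

Define
$$c=\frac1{\mathrm E[P]'\Sigma^{-1}\mathrm E[P]},\qquad \pi_0=-\Sigma^{-1}\mathrm{Cov}(P,r),\qquad \pi_1=c\,\Sigma^{-1}\mathrm E[P].$$
Let $\mu>0$ and $\sigma^2\ge0$ be the mean and variance of the minimum variance return $r+P'\pi_0$. Among returns with mean $g$, the least variance is attained by $r+P'(\pi_0+(g-\mu)\pi_1)$ and equals
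$$\varphi(g)=\sigma^2+c(g-\mu)^2.$$

Next, put $\kappa_r=\mathrm E[PP']^{-1}\mathrm E[Pr]$, $\kappa_q=\mathrm E[PP']^{-1}\mathrm E[Pq]$, and
$$\bar r=r-P'\kappa_r,\quad \hat q=P'\kappa_q,\quad a=\mathrm E[\bar r^2],\quad \beta=\mathrm E[\bar rq],\quad \eta=\mathrm E[\hat q^2].$$
Then $\mathrm E[\bar rP]=0$, and $\bar r$ is the return with least second moment (see [9]). Hence
$$a=\min_g\{g^2+\varphi(g)\}=\sigma^2+\frac{c\mu^2}{1+c}.$$
By (A1), $q$ is not a multiple of $\bar r$, so $|\beta|<Q\sqrt a$.

The two thresholds are
$$\alpha_0=\frac{c\sigma^2}{a},\qquad
\alpha_c=\begin{cases}\dfrac{\varphi(Q)}{Q^2-a},&Q>G_0,\\[2mm] \alpha_0,&Q\le G_0,\end{cases}
\qquad\text{where } G_0=\frac{a(1+c)}{c\mu}.\tag{2}$$
The formula for $a$ gives $\alpha_0<c$ and $G_0>\sqrt a$. If $r$ is riskless, then $\alpha_0=0$ and $G_0=r$.

For $\alpha_0\le\alpha<c$, the quadratic $F_\alpha(g)=\varphi(g)-\alpha(g^2-a)$ has largest root
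$$G=G(\alpha)=\frac{c\mu+D}{c-\alpha},\qquad D=D(\alpha)=\sqrt{a(1+\alpha)(\alpha-\alpha_0)},\tag{3}$$
because $D^2=c^2\mu^2-(c-\alpha)(c\mu^2+\sigma^2+\alpha a)$. The function $G$ increases continuously from $G_0$ to $\infty$. Therefore $\alpha_0\le\alpha_c<c$ and $G(\alpha_c)=\max\{Q,G_0\}$.

Below, $C$ denotes a constant that may change from line to line. It never depends on $t$, $N$, $x_0$ or the strategy.

## 3. Separating the liability from the growth of wealth

We start from the splitting into mean and deviation used in [6]. Call a real sequence $m=(m_t)_{t\ge0}$ a *path*. Let $x^m$ be the wealth generated from $x_0=m_0$ by
$$u_t=m_t\pi_0+(m_{t+1}-\mu m_t)\pi_1-\kappa_r(x_t-m_t).\tag{4}$$
Then $\xi_t=x^m_t-m_t$ satisfies
$$\xi_{t+1}=\bar r_t\xi_t+\zeta_t,\qquad \zeta_t=m_t(r_t+P_t'\pi_0)+(m_{t+1}-\mu m_t)P_t'\pi_1-m_{t+1}.$$
Since $\mathrm E[\zeta_t]=0$, we have $\mathrm E[x_t^m]=m_t$. The variance $U_t=\mathrm{Var}(x^m_t)$ obeys
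$$U_0=0,\qquad U_{t+1}=aU_t+\sigma^2m_t^2+c(m_{t+1}-\mu m_t)^2.\tag{5}$$
As $\xi_t$ is linear in $m$, $\sqrt{U_t}$ is a seminorm of $m$.

Call a wealth process $w$ a *hedge* if $w_0=0$ and $\mathrm E[w_t]=0$ for all $t$. For a hedge, write $V_t=\mathrm{Var}(w_t-l_t)$.

**Lemma 3.1.** *The wealth processes are exactly the sums $x^m+w$, with $m$ a path and $w$ a hedge. There are constants $\rho\in(0,Q)$ and $C_0$ such that, for every such sum, every $t$ and every $\alpha\in(0,c)$,*
$$\Big|\Big[\sqrt\alpha(\mathrm E[s_t]-b_t)-\sqrt{\mathrm{Var}(s_t)}\Big]-\Big[\sqrt\alpha\,m_t-\sqrt{U_t+V_t}\Big]\Big|\le C_0\rho^t.$$

**Proof.** See Appendix A. □

Thus a necessary condition for (1) is
$$\sqrt{U_t+V_t}\le\sqrt\alpha\,m_t+C_0\rho^t,\tag{6}$$
and a sufficient condition is
$$\sqrt{U_t+V_t}\le\sqrt\alpha\,m_t-C_0\rho^t.\tag{7}$$
The path and the hedge can be chosen independently, and the error does not depend on the size of the positions.

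## 4. Solving the auxiliary problems

For a path, define the slacks
$$d_t=\sqrt\alpha\,m_t-\sqrt{U_t},\qquad e_t=\alpha m_t^2-U_t.$$
The slack $d_t$ is positively homogeneous and superadditive in $m$.

**Lemma 4.1.** *Let $\alpha>0$ and $\alpha_0\le\alpha<c$. Every path satisfies*
$$D(m_{t+1}-Gm_t)\le\sqrt\alpha\,(ad_t-Gd_{t+1}),\tag{8}$$
$$e_{t+1}=ae_t-\frac DG(m_{t+1}^2-G^2m_t^2)-\frac{c\mu}G(m_{t+1}-Gm_t)^2.\tag{9}$$
*In particular, $\mathcal E_t=G^{-2t}(Dm_t^2/G+e_t)$ satisfies*
$$\mathcal E_{t+1}\le\mathcal E_t-(1-a/G^2)\,G^{-2t}e_t.\tag{10}$$
*If $d_t\ge0$ and $m_{t+1}=gm_t$, with $g>0$ and $F_\alpha(g)\le0$, then*
$$d_{t+1}\ge\frac{|F_\alpha(g)|}{2\sqrt\alpha\,g^2}\,m_{t+1}.\tag{11}$$

**Proof.** See Appendix B. □

Inequality (8) plays the role of the supporting prices in von Neumann's growth model [10], and (10) is a dissipation inequality in the sense of Willems [11].

For a hedge, put $L_t=l_0Q^t$ and $h_t=V_t/L_t^2$. The zero hedge has $h_t\le1$.

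**Lemma 4.2.**

(i) *There is $\gamma>0$ such that every hedge has $h_t\ge\gamma$ for $t\ge2$.*

(ii) *Suppose $Q^2>a$, and let*
$$K=1-\frac{\eta(Q^2-a)}{(Q^2-\beta)^2}.$$
*Some hedge has $h_t\to K$; in particular $K>0$. Every hedge satisfies*
$$\sum_{t=i}^jh_t\ge K(j-i+1)-C\qquad\text{for all }0\le i\le j,$$
*with $C$ independent of $i$ and $j$.*

**Proof.** See Appendix B. □

## 5. Solving the feasibility problem

**Theorem 5.1.** *Assume (A1)–(A3).*

(i) *If $\alpha>\alpha_c$, then $X_\infty(\alpha)<\infty$. For a suitable $g>Q$ and all large $x_0$, strategy (4) with $m_t=x_0g^t$ satisfies (1) at every date.*

(ii) *If $\alpha_0<\alpha<\alpha_c$, then $G<Q$, and there are $C_1,C_2>0$ such that, for all finite $N$,*
$$C_1(Q/G)^N\le X_N(\alpha)\le C_2(Q/G)^N.$$

(iii) *If $0<\alpha<\alpha_0$, then $X_N(\alpha)=\infty$ for all large $N$.*

**Proof.** See Appendix C. □

**Remark 5.1.** The threshold does not depend on how well the liability can be hedged. Let $r$ be riskless, $b_t=0$ and $Q>r$. If $q$ were exactly the return of a portfolio, replication would satisfy (1) for every $\alpha>0$. An arbitrarily small unspanned component raises the threshold to $c(Q-r)^2/(Q^2-a)$.

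**Remark 5.2.** In case (ii) the obstruction comes from the constraints jointly. Let $\alpha_0<\alpha<c$, take $g>\sqrt a$ with $F_\alpha(g)<0$, and consider the path $m_0=0$, $m_t=g^t$ for $t\ge1$. By (5), $e_t/g^{2t}\to|F_\alpha(g)|/(g^2-a)$. Hence $d_t>0$ from some date $t_0$ on. Adding a large multiple of $x^m$ to any wealth process costs nothing and secures (1) for $t_0\le t\le N$, for any given finite $N$. So the exponential capital requirement disappears if a fixed number of early constraints is waived.

We now describe the transition at $\alpha_c$ when $Q>G_0$. Put $D_c=D(\alpha_c)>0$ and, with slacks computed at $\alpha_c$,
$$H=\sup\{m_\tau/Q^\tau:\ \tau\ge1,\ m_0=1,\ d_1,\dots,d_\tau\ge0\}.\tag{12}$$
The path $m_t=Q^t$ and inequality (10) give $1\le H^2\le1+\alpha_cQ/D_c$.

**Theorem 5.2.** *Assume (A1)–(A3) and $Q>G_0$. As $\alpha\to\alpha_c$ and $N\to\infty$ at arbitrary rates, with $N=\infty$ allowed when $\alpha>\alpha_c$,*
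$$X_N(\alpha)^2\sim\frac{l_0^2K(Q^2-a)}{H^2QD_c}\sum_{t=1}^N\Big(\frac Q{G(\alpha)}\Big)^{2t}.\tag{13}$$
*In particular,*
$$X_N(\alpha_c)\sim\frac{l_0}H\sqrt{\frac{K(Q^2-a)}{QD_c}\,N}\quad(N\to\infty),\qquad X_\infty(\alpha)\sim\frac{l_0}H\sqrt{\frac K{\alpha-\alpha_c}}\quad(\alpha\downarrow\alpha_c).$$

**Proof.** See Appendix D. □

The correlation between assets and liability enters only through $K$. At the critical tolerance, doubling a large capital asymptotically quadruples the feasible horizon.

**Remark 5.3.** The constant $H$ is found by a finite computation. For fixed $\tau$, the paths in (12) form a compact set by (10). Take one maximizing $m_\tau$. It has $d_\tau=0$; let $j$ be the first date with $d_j=0$. Then (10) gives $m_\tau/Q^\tau\le m_j/Q^j$.

By (11), any admitted path can be continued with growth factor $Q$, so $m_j$ is maximal for horizon $j$. The earlier constraints are slack, so by convexity $m_j$ is also maximal under the single constraint $d_j\ge0$. Remark 5.2 then forces $j<t_0$. Hence $H=m_j/Q^j$ for some $j<t_0$, where $m_j$ lies on the $j$-period efficient frontier of [1].

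## 6. The relation between bankrupt control and actual bankruptcy

The Tchebycheff constraint is conservative at each date, as noted in [5]. We ask what it guarantees over an unlimited horizon. Let $b_t=0$, so that bankruptcy means $s_t\le0$ for some $t$. Consider markets with period length $\Delta$:
$$R=(1,0',1)'+\Delta\,\nu+\sqrt\Delta\,\epsilon.\tag{14}$$
Here $\nu=(\nu_r,\nu_P',\nu_q)'$ is fixed, with $\nu_P\neq0$. The vector $\epsilon=(\epsilon_r,\epsilon_P',\epsilon_q)'$ has a fixed law with bounded support and mean zero. We assume that $\mathrm{Cov}(\epsilon_P)$ is positive definite and that $\epsilon_q$ is not in the span of $\epsilon_r,\epsilon_P$. Then (A1)–(A3) hold for small $\Delta$.

**Theorem 6.1.**

(i) *For each family (14), the following holds for all small $\Delta$. If $X_\infty(\alpha)<\infty$ for some $\alpha\le1/8$, then there is a constant-proportion strategy whose probability of ever going bankrupt tends to zero as $x_0\to\infty$.*

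(ii) *For each $\alpha>1/8$ there is a family (14), with one riskless and one risky asset, such that for all small $\Delta$ we have $X_\infty(\alpha)<\infty$, although every strategy from every initial wealth goes bankrupt almost surely.*

**Proof.** See Appendix E. □

The strategy in (i) need not satisfy (1). The number $1/8$ comes from comparing two rates. With a riskless asset and Sharpe ratio $\theta$ per unit time, the excess growth rate given by (3) tends to $\theta^2(\alpha+\sqrt{\alpha(1+\alpha)})$ as $\Delta\to0$. This equals the excess rate $\theta^2/2$ of the growth-optimal portfolio [12] exactly when $\alpha=1/8$.

## 7. A numerical example

The example of [5] has $b_t=0$. The two assets and the liability have means $1.159$, $1.243$, $1.224$ and covariance matrix
$$\begin{pmatrix}0.0148&0.0185&0.0146\\0.0185&0.0855&0.0105\\0.0146&0.0105&0.0288\end{pmatrix}.$$
After rounding, $c=8.971$, $\mu=1.1541$, $\sigma^2=0.01458$, $a=1.2129$, $G_0=1.1681$ and $Q=1.2357$. Hence
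$$\alpha_0\approx0.108,\qquad\alpha_c\approx0.237,\qquad K\approx0.216,\qquad H\approx1.14,$$
where $H$ is attained at $j=4$ in Remark 5.3.

**Table 1.** Required initial wealth for large $N$ (rounded values).

| $\alpha$ | $G(\alpha)$ | $X_N(\alpha)$ |
|---|---|---|
| 0.10 | – | infinite |
| 0.12 | 1.184 | exponential, base 1.043 |
| 0.15 | 1.201 | exponential, base 1.029 |
| $\alpha_c$ | 1.236 | about $0.31\,l_0\sqrt N$ |
| 0.30 | 1.257 | bounded |

The first three tolerances are those used in [5] for $T=4$. None can be maintained indefinitely with any capital.

For $0.205<\alpha<\alpha_c$ we have $\mathrm E[q]<G<Q$. Thus a growth factor above the expected return of the liability is not enough. Since $\mathrm E[q]/Q\approx0.99$, the error in Lemma 3.1 decays slowly relative to $L_t$, and the table should not be used at short horizons.

## 8. Conclusion

Under (A1)–(A3), bankrupt control can be maintained forever above the tolerance $\alpha_c$ in (2), and cannot below it. We have found the order of the required capital for every $\alpha\ne\alpha_0$, and its exact asymptotics near $\alpha_c$ when $\alpha_c>\alpha_0$. For short periods, a tolerance above $1/8$ can accept forever an investor who is certain to go bankrupt. The order of $X_N(\alpha_0)$, regime switching and portfolio constraints are not treated here.

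## Appendix A. The proof of Lemma 3.1

Given a wealth process $x$, take $m_t=\mathrm E[x_t]$ and $w=x-x^m$. By linearity of the dynamics, $w$ is a hedge, and conversely every $x^m+w$ is a wealth process.

Write $w_{t+1}=r_tw_t+P_t'v_t$. Taking expectations gives $\mathrm E[P]'\mathrm E[v_t]=0$. We also have
$$\mathrm E[r\bar r]=a,\qquad \mathrm E[P\bar r]=0,\qquad \mathrm E[P_t\zeta_t]=c(m_{t+1}-\mu m_t)\mathrm E[P].$$
By independence,
$$\mathrm E[w_{t+1}\xi_{t+1}]=a\mathrm E[w_t\xi_t]+\mathrm E[r_t\zeta_t]\mathrm E[w_t]+\mathrm E[P_t\zeta_t]'\mathrm E[v_t]=a\mathrm E[w_t\xi_t].$$
Hence $\mathrm E[w_t\xi_t]=0$ for all $t$, and
$$\mathrm{Var}(s_t)=U_t+V_t-2\Gamma_t,\qquad\Gamma_t=\mathrm E[\xi_tl_t].$$

Choose $\rho$ with $\max\{\rho_0,|\mathrm E[q]|,|\beta|/\sqrt a\}<\rho<Q$. We have
$$\Gamma_{t+1}=\beta\Gamma_t+\mathrm E[\zeta_tq_t]\mathrm E[l_t],\qquad U_t=\sum_{j<t}a^{t-1-j}\mathrm E[\zeta_j^2].$$
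Two applications of the Cauchy–Schwarz inequality give
$$|\Gamma_t|\le l_0Q\sqrt{U_t}\,\Big(\sum_{j<t}(\beta^2/a)^{t-1-j}\,\mathrm E[q]^{2j}\Big)^{1/2}\le C\rho^t\sqrt{U_t}.$$
Therefore $|\sqrt{\mathrm{Var}(s_t)}-\sqrt{U_t+V_t}|\le2C\rho^t$. Finally, $|\mathrm E[s_t]-b_t-m_t|\le|\mathrm E[l_t]|+|b_t|\le C\rho^t$. This proves the lemma.

## Appendix B. The proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** The vectors
$$\big(\sqrt{aU_t},\ \sigma m_t,\ \sqrt c\,(m_{t+1}-\mu m_t)\big),\qquad\big(\sqrt{a\alpha},\ \sigma,\ \sqrt c\,(G-\mu)\big)$$
have norms $\sqrt{U_{t+1}}$ and $\sqrt\alpha\,G$. Hence
$$\sqrt\alpha\,G\sqrt{U_{t+1}}\ge a\sqrt{\alpha U_t}+\varphi(G)m_t+c(G-\mu)(m_{t+1}-Gm_t).$$
Substituting $\varphi(G)=\alpha(G^2-a)$ and $c(G-\mu)=D+\alpha G$ gives (8).

By (5),
$$e_{t+1}-ae_t=-(c-\alpha)m_{t+1}^2+2c\mu m_tm_{t+1}-(c\mu^2+\sigma^2+\alpha a)m_t^2.$$
This is (9), because $c-\alpha=(c\mu+D)/G$ and $c\mu^2+\sigma^2+\alpha a=G(c\mu-D)$. Dropping the last term of (9) gives (10).

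Under the hypotheses of (11), $e_{t+1}=ae_t+|F_\alpha(g)|m_t^2\ge|F_\alpha(g)|m_t^2$. So $0\le\sqrt{U_{t+1}}\le\sqrt\alpha\,m_{t+1}$ and $e_{t+1}\le2\sqrt\alpha\,m_{t+1}d_{t+1}$, which gives (11).

**Lemma 4.2(i).** We have $w_{t+1}-l_{t+1}=R_t'y_t$, where $y_t=(w_t,v_t',-l_t)'$ is independent of $R_t$. Conditioning on $R_t$,
$$V_{t+1}\ge\mathrm{tr}\big(\mathrm E[RR']\,\mathrm{Cov}(y_t)\big)\ge\lambda_{\min}(\mathrm E[RR'])\,\mathrm{Var}(l_t).$$
For $t\ge1$, $\mathrm{Var}(l_t)\ge(1-\mathrm E[q]^2/Q^2)L_t^2$. This proves (i).

**Lemma 4.2(ii).** Note that $|\beta|<Q^2$, and put $k=(Q^2-a)/(Q^2-\beta)$. Consider the hedge
$$w_{t+1}=\bar r_tw_t+k\hat q_t(l_t-\mathrm E[l_t]).$$
It satisfies
$$\mathrm E[w_{t+1}^2]=a\mathrm E[w_t^2]+k^2\eta\,\mathrm{Var}(l_t),\qquad \mathrm E[w_{t+1}l_{t+1}]=\beta\mathrm E[w_tl_t]+k\eta\,\mathrm{Var}(l_t).$$
Since $\mathrm{Var}(l_t)/L_t^2\to1$,
$$h_t\to1+\frac{k^2\eta}{Q^2-a}-\frac{2k\eta}{Q^2-\beta}=K.$$

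Now take any hedge, written as $w_{t+1}=\bar r_tw_t+P_t'\tilde v_t$. Completing the square gives
$$\mathrm E[w_{t+1}^2-2kw_{t+1}l_{t+1}]=a\mathrm E[w_t^2]-2k\beta\mathrm E[w_tl_t]-k^2\eta L_t^2+\mathrm E[(P_t'\tilde v_t-k\hat q_tl_t)^2].$$
Put $J_t=\mathrm E[w_t^2-2kw_tl_t]/L_t^2$ and $\hat h_t=\mathrm E[(w_t-l_t)^2]/L_t^2$. Dropping the square and using $k^2\eta=(1-K)(Q^2-a)$, we obtain
$$J_t-J_{t+1}\le(1-a/Q^2)(\hat h_t-K).\tag{B.1}$$
Moreover $J_t=\mathrm E[(w_t-kl_t)^2]/L_t^2-k^2$, so
$$-k^2\le J_t\le(\hat h_t^{1/2}+|1-k|)^2.$$

We claim that $\sum_{t=i}^j(\hat h_t-K)\ge-C$. This is clear if all terms are positive. Otherwise let $t^*$ be the last index in $[i,j]$ with $\hat h_{t^*}\le K$. Then $J_{t^*}\le C$, and summing (B.1) bounds the sum over $i\le t<t^*$ below by a constant. The term at $t^*$ is at least $-K$, and later terms are positive. This proves the claim.

Since $\hat h_t-h_t=(\mathrm E[q]/Q)^{2t}$ is summable, (ii) follows.

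## Appendix C. The proof of Theorem 5.1

We first bound the growth of expected wealth. Let $\alpha_0<\alpha<c$ and $x_0\ge l_0$, and suppose (1) holds up to date $N$. By (6), $d_t\ge-C_0\rho^t$. By (8), the quantity $W_t=Dm_t+\sqrt\alpha\,Gd_t$ satisfies
$$W_{t+1}\le GW_t-\sqrt\alpha(G^2-a)d_t\le GW_t+C\rho^t,\qquad W_0=(D+\alpha G)x_0.$$
Since $Dm_t\le W_t+C\rho^t$,
$$m_t\le C\Big(x_0G^t+\sum_{j=0}^tG^{t-j}\rho^j\Big)\qquad(t\le N).\tag{C.1}$$
The constant is locally uniform in $\alpha\in(\alpha_0,c)$.

(i) By monotonicity we may assume $\alpha<c$. Then $G>Q$ is a simple root of $F_\alpha$, so some $g\in(Q,G)$ has $F_\alpha(g)<0$. By (11), the path $m_t=x_0g^t$ has $d_t\ge\delta x_0g^t$ for a constant $\delta>0$. The zero hedge has $\sqrt{V_t}\le l_0Q^t$. Thus (7) holds at all dates once $\delta x_0\ge l_0+C_0$.

(ii) For $N\ge2$, Lemma 4.2(i), (6) and (C.1) give
$$\sqrt\gamma\,l_0Q^N\le Cx_0G^N+o(Q^N),$$
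because $G,\rho<Q$. The error term does not depend on $x_0$ or the strategy. This proves the lower bound for large $N$, and $X_N\ge l_0$ covers the remaining $N$.

For the upper bound, fix $g>0$ with $F_\alpha(g)<0$. Let $m^{(j)}_t=G^t$ for $t<j$ and $m^{(j)}_t=gG^{t-1}$ for $t\ge j$. By (11), this path has $d_t\ge0$ for all $t$ and $d_j\ge\delta G^j$, with $\delta>0$ independent of $j$. By superadditivity, the path
$$m=A\sum_{j=1}^N(Q/G)^jm^{(j)}$$
has $d_t\ge A\delta Q^t$ for $1\le t\le N$. Take $A=\max\{l_0,(l_0+C_0)/\delta\}$ and the zero hedge. Then (7) holds, and $l_0\le m_0\le C(Q/G)^N$.

(iii) Here $\sigma>0$. Apply (8) at tolerance $\alpha_0$, where $D=0$. Iteration gives
$$\sqrt{\alpha_0}\,m_t-\sqrt{U_t}\le\sqrt{\alpha_0}\,x_0(a/G_0)^t.$$
Combining this with (6) at tolerance $\alpha$,
$$\big(1-\sqrt{\alpha/\alpha_0}\big)\sqrt{U_t+V_t}\le\sqrt\alpha\,x_0(a/G_0)^t+C_0\rho^t.$$
On the other hand, (5) and Lemma 4.2(i) give, for $t\ge2$,
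$$2\sqrt{U_t+V_t}\ge\sigma x_0a^{(t-1)/2}+\sqrt\gamma\,l_0Q^t.$$
Since $a/G_0<\sqrt a$ and $\rho<Q$, these inequalities are incompatible beyond a date that does not depend on $x_0$.

## Appendix D. The proof of Theorem 5.2

Write
$$\lambda=(Q/G)^2,\qquad S=\sum_{t=1}^N\lambda^t,\qquad \Lambda=\max\{1,\lambda^N\},\qquad B=\frac{l_0^2K(Q^2-a)}{QD_c},$$
with $\Lambda=1$ if $N=\infty$. In the limit considered, $\lambda\to1$. Comparing $S$ with any fixed number of its first or last terms shows that $\Lambda=o(S)$; in particular $S\to\infty$. We must prove $X_N^2\sim BS/H^2$. All constants below are uniform for $\alpha$ near $\alpha_c$, where $\rho/G$ stays below a number less than one.

**Lower bound.** Consider any feasible strategies along a sequence of pairs $(\alpha,N)$. By (C.1) and $x_0\ge l_0$, we have $m_t\le Cx_0G^t$. Squaring (6) gives
$$G^{-2t}e_t\ge l_0^2\lambda^th_t-Cx_0(\rho/G)^t.$$
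Fix $\tau\ge0$, and first let $N$ be finite. Sum (10) from $\tau$ to $N-1$ and use $\mathcal E_N\ge G^{-2N}e_N$. This yields
$$\mathcal E_\tau\ge(1-a/G^2)\,l_0^2\sum_{t=\tau}^N\lambda^th_t-Cx_0.$$
Each set $\{t\in[\tau,N]:\lambda^t>y\}$ is an interval. Applying Lemma 4.2(ii) to it and integrating over $0<y<\Lambda$ gives
$$\sum_{t=\tau}^N\lambda^th_t\ge K\sum_{t=\tau}^N\lambda^t-C\Lambda.$$
For $N=\infty$, pass to the limit from finite horizons. In both cases,
$$\mathcal E_\tau+Cx_0\ge(1+o(1))\frac{D_c}Q\,BS.\tag{D.1}$$

As $\mathcal E_0=(D/G+\alpha)x_0^2$, the case $\tau=0$ shows that $x_0\to\infty$. For each $t$, the ratio $m_t/x_0$ is bounded, above by (C.1) and below by (6). So every subsequence has a further subsequence along which $m/x_0$ converges coordinatewise to a path $\bar m$.

By (6), this path has $\bar m_0=1$ and $\bar d_t\ge0$ for all $t$ at tolerance $\alpha_c$. Hence $0\le\bar m_t\le HQ^t$, and (10) shows that $Q^{-2t}\bar e_t\to0$. Consequently
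$$\limsup_{\tau\to\infty}\bar{\mathcal E}_\tau\le D_cH^2/Q.$$
Divide (D.1) by $x_0^2$, pass to the limit, and then let $\tau\to\infty$. We get $\limsup BS/x_0^2\le H^2$, as required.

**Upper bound.** Fix $\varepsilon\in(0,1)$ and a hedge with $h_t\to K$. At $\alpha_c$, the path $Q^t$ has $e_t=\alpha_ca^t>0$. Mixing it with a nearly optimal path in (12), we obtain $\tau$ and $\bar m$ with
$$\bar m_0=1,\qquad \bar d_1,\dots,\bar d_\tau>0,\qquad \bar m_\tau\ge(1-\varepsilon)HQ^\tau.$$
The strict inequalities persist for $\alpha$ near $\alpha_c$.

Let $B'=(1+2\varepsilon)B$, and let $M$ be a large constant. Define $A>0$ and a positive path $m$ by
$$A^2\bar m_\tau^2G^{-2\tau}=B'S+M\Lambda,$$
$$m_t=A\bar m_t\quad(t\le\tau),\qquad m_{t+1}^2=G^2m_t^2-B'Q^{2t+2}\quad(\tau\le t<N).$$
The path is well defined, since for $\tau\le t\le N$
$$G^{-2t}m_t^2=B'S+M\Lambda-B'\sum_{i=\tau+1}^t\lambda^i\ge M\lambda^t.$$
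Thus $Gm_t\ge m_{t+1}\ge\sqrt M\,Q^{t+1}$ for $\tau\le t<N$, and
$$(m_{t+1}-Gm_t)^2=\Big(\frac{B'Q^{2t+2}}{m_{t+1}+Gm_t}\Big)^2\le\frac{B'^2}{4M}Q^{2t+2}.$$
For a sufficiently large fixed $M$ and all $\alpha$ near $\alpha_c$, identity (9) now gives
$$e_{t+1}\ge ae_t+\frac{B'}G\Big(D-\frac{c\mu B'}{4M}\Big)Q^{2t+2}\ge ae_t+(1+\varepsilon)K(Q^2-a)L_t^2.$$
Since $e_\tau\ge0$,
$$e_t\ge(1+\varepsilon)K\big(1-(a/Q^2)^{t-\tau}\big)L_t^2\qquad(\tau\le t\le N).$$
Hence $e_t\ge0$ for all $t\le N$, and $e_t\ge V_t$ for $t_1\le t\le N$, where $t_1$ does not depend on $(\alpha,N)$. Using $\sqrt{U_t+V_t}\le\sqrt{U_t}+\sqrt{V_t}$ for $t<t_1$, we conclude that
$$\sqrt\alpha\,m_t-\sqrt{U_t+V_t}\ge-C\rho^t\qquad(1\le t\le N).\tag{D.2}$$

Finally, fix $g\in(\rho,Q)$ with $F_{\alpha_c}(g)<0$. By (11), the path $g^t$ has $d_t\ge\delta g^t$, with $\delta>0$ uniform near $\alpha_c$. By the triangle inequality, adding $A'g^t$ to $m_t$ raises the left side of (D.2) by at least $A'\delta g^t$. So a fixed $A'$ secures (7), and
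$$X_N^2\le(A+A')^2\le(1+o(1))\frac{1+2\varepsilon}{(1-\varepsilon)^2}\,\frac{BS}{H^2}.$$
Letting $\varepsilon\to0$ proves (13).

At $\alpha_c$ we have $S=N$. For $N=\infty$ we have $S=Q^2/(G^2-Q^2)$. Implicit differentiation of $F_\alpha(G)=0$ gives $G'(\alpha_c)=(Q^2-a)/(2D_c)$, so
$$S\sim \frac{QD_c}{(Q^2-a)(\alpha-\alpha_c)}.$$
The two special cases follow.

## Appendix E. The proof of Theorem 6.1

In the family (14), $\pi_0$ does not depend on $\Delta$. Therefore $\mu=1+\mu_1\Delta$ and $\sigma^2=\sigma_1^2\Delta$ for constants $\mu_1,\sigma_1$. Also $c=1/(\theta^2\Delta)$, where $\theta^2=\nu_P'\mathrm{Cov}(\epsilon_P)^{-1}\nu_P$. Put
$$\sigma_q^2=\mathrm{Var}(\epsilon_q)>0,\qquad v=\frac{\sigma_1^2}{\theta^2},\qquad y=\frac{\nu_q+\sigma_q^2/2-\mu_1}{\theta^2},\qquad z=\max\{y,v\}.$$
Up to $o(\Delta)$,
$$Q-\mu=\theta^2y\Delta,\qquad G_0-\mu=\theta^2v\Delta,\qquad \mu^2-a=\theta^2(1-v)\Delta.$$
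Since $\alpha_c=\varphi(g)/(g^2-a)$ at $g=\max\{Q,G_0\}$,
$$\lim_{\Delta\to0}\alpha_c=\frac{v+z^2}{2z+1-v}.\tag{E.1}$$

(i) Suppose first that $y>(1-v)/2$, so that $v>1-2z$. The limit (E.1) exceeds $1/8$ exactly when
$$(4z+1)(2z-1)+9v>0.$$
This is clear if $z>1/2$. If $z\le1/2$, the left side exceeds $(1-2z)(8-4z)\ge0$. So $\alpha_c>1/8$ for small $\Delta$. By Theorem 5.1 and monotonicity, $X_\infty(\alpha)=\infty$ for all $\alpha\le1/8$, and there is nothing to prove.

Now suppose $y\le(1-v)/2$. Take $u_t=x_t\pi$ with $\pi=\pi_0+\mathrm{Cov}(\epsilon_P)^{-1}\nu_P$. The return of this portfolio has mean $1+(\mu_1+\theta^2)\Delta$ and variance $(\sigma_1^2+\theta^2)\Delta$. For small $\Delta$, both this return and $q$ are positive. Then $\log(x_t/l_t)$ is a random walk with drift
$$\Big[\theta^2\Big(\frac{1-v}2-y\Big)+\sigma_q^2\Big]\Delta+o(\Delta)>0.$$
Its partial sums are almost surely bounded below, so the probability of bankruptcy tends to zero as $x_0\to\infty$.

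(ii) Let $\epsilon_t,\tilde\epsilon_t$ be independent fair signs. For $\delta>0$, set
$$r_t=1,\qquad P_t=\Delta+\sqrt\Delta\,\epsilon_t,\qquad q_t=1+(\tfrac12+\delta^2)\Delta+\delta\sqrt\Delta\,\tilde\epsilon_t.$$
Here $v=0$ and $y=(1+3\delta^2)/2$, so the limit (E.1) tends to $1/8$ as $\delta\to0$. Fix $\delta$ for which it is below $\alpha$. Then $X_\infty(\alpha)<\infty$ for small $\Delta$.

It remains to show that bankruptcy is certain. We adapt the martingale argument of Breiman [12] to wealth that may become negative. Put $Z_t=1-\sqrt\Delta\,\epsilon_t>0$. Then
$$\mathrm E[Z_t]=1,\qquad\mathrm E[Z_tP_t]=0,\qquad\mathrm E[\log(q_tZ_t)]=\tfrac12\delta^2\Delta+o(\Delta)>0.$$
Take any strategy, and let $\tau$ be the first date with $s_t\le0$. On $\{\tau>t\}$ we have $x_t>l_t>0$. On this event define
$$Y_t=x_{t+1}/x_t,\qquad\chi_t=\mathrm E[Z_tY_t^+\mid\mathcal F_t]\in[1,\infty).$$
Given $\mathcal F_t$, the value of $Y_t$ is determined by a fair sign. So $\chi_t=1$ unless $\mathrm P(\tau=t+1\mid\mathcal F_t)\ge1/2$. The sum of these conditional probabilities has expectation at most one. Hence, almost surely on $\{\tau=\infty\}$, only finitely many $\chi_t$ differ from one.

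The process
$$\mathbf 1_{\{\tau>t\}}\prod_{j<t}\frac{Z_jY_j}{\chi_j}$$
is a nonnegative supermartingale, so its paths are almost surely bounded. On $\{\tau=\infty\}$ it follows that $x_t\prod_{j<t}Z_j$ is bounded, and therefore so is $l_t\prod_{j<t}Z_j$. But the latter tends to infinity almost surely by the law of large numbers. Hence $\mathrm P(\tau=\infty)=0$.
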